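# On the cautious risk allocation problem in hierarchies

Claude

*Autonomous unpublished manuscript*

**Summary:** The convex admissible supremal convolution of Burgert and Rüschendorf accepts a risk if the capital of a group of traders suffices for every sign preserving allocation. It is again a convex risk measure, so a group can act as a trader in a larger group. We ask what remains acceptable when this step is repeated. For normalized, law invariant convex risk measures on a nonatomic space we give the complete answer. The capital requirement rises to the worst case loss unless the risk loading of all small risks is bounded by a multiple of their variance. An equivalent condition is that the penalty functions dominate a multiple of the squared Hellinger distance. Under this condition the requirement stays below a truncated entropic risk measure. We then replace law invariance by the Fatou property. The variance bound still guarantees that gains can offset losses at all levels. The corresponding bound with any $L^p$-norm, $p>2$, is necessary for this, with respect to a unique probability measure common to all traders.

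## 1 Introduction

Most of the theory of risk sharing looks for the allocation with the smallest total risk. Burgert and Rüschendorf (2006, Section 4) also posed the opposite problem, that of a regulator who does not know how a risk will be divided and wants enough capital for every division. They obtained a meaningful answer by admitting only those allocations in which each share has the sign of the total risk.

Let $(\Omega,\mathcal F,P)$ be nonatomic. We count losses as positive, which reverses their sign convention. By a *convex risk measure* we mean a monotone convex functional $\varrho$ on $L^\infty(P)$ with $\varrho(X+c)=\varrho(X)+c$ and $\varrho(0)=0$. A risk $X$ is *acceptable* if $\varrho(X)\le0$. For traders with convex risk measures $\varrho_1,\dots,\varrho_n$ put

$$\tau^*(X)=\sup\Big\{\sum_{i=1}^n\varrho_i(\varphi_iX);\ \varphi_i\in L^\infty(P),\ \varphi_i\ge0,\ \sum_{i=1}^n\varphi_i=1\Big\}.\tag{1.1}$$

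The *convex admissible supremal convolution* $\widehat\tau^*$, which we write as a bracket, is

$$[\varrho_1,\dots,\varrho_n](X)=\inf\{c\in\mathbb R;\ \tau^*(X-c)\le0\}.\tag{1.2}$$

The group thus accepts $X$ if, after any admissible allocation, cash can be moved among its members so that all their positions become acceptable.

Since (1.2) is a convex risk measure, the construction can be repeated: desks form divisions, divisions form firms, and firms form a market. The bracket is not associative, because a cash transfer changes the signs of a position and hence the allocations admissible at the next level. Let $\mathcal R$ be the smallest class that contains $\varrho_1,\dots,\varrho_n$ and contains $[\pi_1,\dots,\pi_k]$ whenever $\pi_1,\dots,\pi_k\in\mathcal R$, repetitions allowed. Then

$$\overline\varrho(X)=\sup_{\pi\in\mathcal R}\pi(X)\tag{1.3}$$

is the capital that suffices for every hierarchy built from the given types of traders. It never exceeds the essential supremum of $X$. Our question is: *for which risk measures does the cautious regulator stop short of this worst case?*

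For law invariant risk measures we show that this happens if and only if

$$\varrho_i(X)\le EX+C\operatorname{Var}X\qquad\text{for }\|X\|_\infty\le\delta,\ 1\le i\le n,\tag{V}$$

with some $C,\delta>0$. No second moment appears in (1.1)–(1.3), yet the variance principle is the exact threshold. Expected shortfall, expectiles and all other law invariant coherent risk measures except the mean lead to the worst case. Entropic risk measures are reproduced exactly by the bracket. Without law invariance, but under the Fatou property, we obtain a sufficient and a necessary condition which differ only in the use of the $L^2$-norm versus the $L^p$-norms, $p>2$.

To our knowledge the iteration of (1.2) has not been studied. The closest work concerns other operations. Wang (2016) studies the capital saved by splitting a risk optimally into arbitrarily many pieces. Wang, Bignozzi, and Tsanakas (2015) study worst case aggregation of many risks with given marginals. Ghossoub, Ren, and Wang (2024) solve one-level allocation problems for risk seeking traders. Kupper and Schachermayer (2009) show that relevant, law invariant, time consistent dynamic risk measures are entropic. Our problem involves no filtration, and it has fixed points that are not entropic. Condition (V) is a uniform version of second order risk aversion in the sense of Segal and Spivak (1990), and we shall see that second order behaviour alone is not enough.

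Section 2 collects the tools. Section 3 treats law invariant risk measures, and Section 4 treats general ones.

## 2 Stable risk measures, truncated entropic risk measures, and a tower construction

We write $\|X\|$, $\sup X$ and $\inf X$ for the $P$-essential norm and bounds, and $\operatorname{osc}X=\sup X-\inf X$. A *part* of $X$ is a random variable $\varphi X$ with $0\le\varphi\le1$. Every probability measure $Q\ll P$ is nonatomic.

The *Fatou property* is lower semicontinuity along bounded a.s. convergent sequences. It implies

$$\varrho(X)=\sup_{R\ll P}\big(E_RX-\alpha(R)\big),\qquad\text{where }\alpha(R)=\sup_{X}\big(E_RX-\varrho(X)\big)\tag{2.1}$$

and $R$ runs through probability measures (Föllmer and Schied (2016, Theorem 4.33)). Law invariant convex risk measures have the Fatou property (Jouini, Schachermayer, and Touzi (2006), Svindland (2010)). They are monotone for the convex order $\le_{\rm cx}$, and in particular $\varrho\ge E$ (Föllmer and Schied (2016, Corollary 4.65)).

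**Definition 2.1** A convex risk measure $\varrho$ is *stable* if $\varrho(Y)+\varrho(X-Y)\le0$ for every acceptable $X$ and every part $Y$ of $X$. It is *completely stable* if $\sum_j\varrho(\varphi_jX)\le0$ for every acceptable $X$ and every admissible allocation into finitely many parts.

Thus stability means $[\varrho,\varrho]=\varrho$.

**Lemma 2.2** *The functional $\overline\varrho$ is the smallest completely stable convex risk measure above $\varrho_1,\dots,\varrho_n$. If all $\varrho_i$ have the Fatou property, or all are law invariant, then the same holds for $\overline\varrho$.*

**Proof:** The functional $\tau^*$ is monotone, convex and Lipschitz. It dominates each $\varrho_i$, and $\tau^*(0)=0$. Hence (1.2) is a convex risk measure with acceptance set $\{\tau^*\le0\}$. This set is closed under bounded a.s. convergence if the $\varrho_i$ have the Fatou property.

If $X,X'$ are simple and have the same law, then by nonatomicity every vector $(X,\varphi_1,\dots,\varphi_n)$ has a copy in law of the form $(X',\varphi_1',\dots,\varphi_n')$. So $\tau^*$ inherits law invariance, first for simple risks and then by uniform approximation. All these properties pass to the supremum (1.3).

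If $\overline\varrho(X)\le0$, then $[\pi_1,\dots,\pi_k](X)\le0$, and so $\sum_j\pi_j(\varphi_jX)\le0$, for all $\pi_j\in\mathcal R$. Taking suprema gives complete stability. Finally, let $\eta$ be completely stable. Then $\pi_j\le\eta$ for all $j$ implies $[\pi_1,\dots,\pi_k]\le\eta$, and minimality follows by induction. $\square$

Whenever a probability measure $Q\ll P$ with $\varrho\ge E_Q$ is fixed, we call

$$d(X)=\varrho(X)-E_QX$$

the *loading*. It is nonnegative, convex and invariant under the addition of constants.

**Lemma 2.3** *Let $\varrho$ be stable.*

a) (Cession) *If $Z$ is acceptable and $Y$ is a part of $Z$, then $Z-Y+\varrho(Y)$ is acceptable.*

b) (Halving) *Let $Q\ll P$, and let $l1_A-g1_B$ be acceptable with $A,B$ disjoint. Then $l1_{A'}-g1_{B'}$ is acceptable for some $A'\subset A$, $B'\subset B$ with $Q(A')=Q(A)/2$ and $Q(B')=Q(B)/2$.*

c) *If $\varrho\ge E_Q$ and $Y$ lies pointwise between $X$ and the constant $\varrho(X)$, then $d(Y)\le d(X)$.*

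**Proof:** Part a) restates the definition. For b), cut both sets in half. The risks of the two resulting bets have a nonpositive sum, so one bet is acceptable. In c), $Y-\varrho(X)$ is a part of $X-\varrho(X)$. Hence $\varrho(Y)-\varrho(X)\le-\varrho(X-Y)\le E_QY-E_QX$. $\square$

For $Q\ll P$, $\gamma>0$ and $0<w\le\infty$ define the entropic and the *truncated entropic* risk measure by

$$e_\gamma(X)=\frac1\gamma\log E_Qe^{\gamma X},\qquad\eta_{\gamma,w}(X)=e_\gamma\big(X\vee(\sup X-w)\big).\tag{2.2}$$

**Proposition 2.4**

a) *$\eta_{\gamma,w}$ is a completely stable convex risk measure. In particular, so is $e_\gamma$.*

b) *Suppose that $\varrho_i(X)\le E_QX+C\operatorname{Var}_QX$ for all $i$ whenever $\operatorname{osc}X\le w$. If $\gamma\ge6C$ and $\gamma w\le1$, then $\overline\varrho\le\eta_{\gamma,w}$.*

**Proof:** a) The map $X\mapsto X\vee(\sup X-w)$ is monotone, pointwise convex and commutes with the addition of constants. So $\eta=\eta_{\gamma,w}$ is a convex risk measure.

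Let $\eta(X)\le0$ and $Y=\big(X\vee(\sup X-w)\big)-\eta(X)$. Then $Y\ge X$, $\operatorname{osc}Y\le w$ and $e_\gamma(Y)=0$. Hence $\inf Y\le0\le\sup Y$, and every part of $Y$ has oscillation at most $w$. By $\log x\le x-1$ and convexity of the exponential function,

$$\eta(\varphi_jX)\le e_\gamma(\varphi_jY)\le\frac1\gamma E_Q\big(e^{\gamma\varphi_jY}-1\big)\le\frac1\gamma E_Q\,\varphi_j\big(e^{\gamma Y}-1\big).$$

The right-hand sides add up to $0$.

b) Let $\operatorname{osc}X\le w$ and $0\le t\le\gamma$. The second derivative of $\log E_Qe^{tX}$ is the variance of $X$ under a measure with $Q$-density at least $e^{-1}$, so it is at least $\frac13\operatorname{Var}_QX$. Thus $e_\gamma(X)\ge E_QX+\frac\gamma6\operatorname{Var}_QX\ge\varrho_i(X)$. Monotonicity gives $\varrho_i\le\eta_{\gamma,w}$ everywhere, and Lemma 2.2 applies. $\square$

The next result is the source of the variance in (V). We cede copies of a risk $X\ge0$ one after another from an acceptable position. Each premium paid raises the position in all states, and this replenishes the states from which later copies are taken. A state must wait a time proportional to $x$ before it can supply a loss of size $x$. The initial stock needed is therefore of order $EX^2/EX$. We arrange the states in the skyscraper of Kakutani (1943) and Kac (1947).

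**Proposition 2.5 (Tower construction)** *Let $\varrho$ be stable and $\varrho\ge E_Q$. Let $0<b=Q(B)\le\frac12$ and $T>0$. Let $X\ge0$ with $m=E_QX>0$, and put $v=E_QX^2/m$. Then there is a random variable $V\ge0$, vanishing on $B$, with*

$$\|V\|\le3\|X\|+2Tb,\qquad E_QV\le\tfrac32v+Tb,\tag{2.3}$$

*and with the following property. Suppose that $\sigma\in\{-1,1\}$, that $Z$ is acceptable, and that with $D=-E_QZ$*

$$\sigma(Z+u)\ge V\ \text{ on }B^c\quad\text{for all }u\in[0,D].\tag{2.4}$$

*Then there is $X'$ with $X\le_{\rm cx}X'$ under $Q$ and*

$$d(\sigma X')\le Dm/T.\tag{2.5}$$

*If $X=s1_A$ and $(1-b)/Q(A)$ is an integer, then one can take $X'=s1_{A'}$ with $Q(A')=Q(A)$.*

**Proof:** Put $h=m/(1-b)$. On an extension of the space let $K=\lfloor X/h+U\rfloor$, where $U$ is uniform on $(0,1)$ and independent of $X$. Then $E(hK\mid X)=X$, so $X\le_{\rm cx}hK$. Given $X/h=j+f$ with $j$ an integer and $0\le f<1$, the mean of $K(K-1)$ is $j^2-j+2jf\le(j+f)^2$. Hence $EK(K-1)\le E_QX^2/h^2$.

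Let $p_k$ be the probability that $K=k$. Since $\sum kp_k=1-b$, we can partition $B^c$ into cells $G_{k,i}$ with $Q(G_{k,i})=p_k$, indexed by $1\le i\le k$ and $p_k>0$. Define $L$ and $X_1,X_2,\dots$ to be zero on $B$, and on $G_{k,i}$ put

$$L=(k-i)h,\qquad X_j=\begin{cases}kh&\text{if }j\equiv i\pmod k,\\0&\text{otherwise.}\end{cases}$$

Each $X_j$ has the law of $hK$. Exactly $\lfloor(j+k-i)/k\rfloor$ of the numbers $1,\dots,j$ are congruent to $i$ modulo $k$. Therefore

$$X_1+\dots+X_j\le L+jh.\tag{2.6}$$

Moreover $L\le\|X\|$ and $E_QL=\frac h2EK(K-1)\le v/2$. Since $m\le v\le\|X\|$, the variable

$$V=\Big(L+h+\frac{Tb}{1-b}\Big)1_{B^c}$$

satisfies (2.3).

Now let $N=\lfloor T/m\rfloor+1$, $u_j=\sum_{r\le j}d(\sigma X_r)$ and

$$Z_j=Z+\sum_{r\le j}\big(\varrho(\sigma X_r)-\sigma X_r\big)=Z+u_j+\sigma\Big(jm-\sum_{r\le j}X_r\Big).$$

We show by induction that $Z_0,\dots,Z_N$ are acceptable. If $Z_j$ is acceptable, then $u_j-D=E_QZ_j\le0$, so $u_j\in[0,D]$. If also $j<N$, then $j(h-m)\le Tb/(1-b)$. By (2.4) and (2.6) we get, on $B^c$,

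$$\sigma Z_j\ge L+(j+1)h-\sum_{r\le j}X_r\ge X_{j+1}.$$

So $\sigma X_{j+1}$ is a part of $Z_j$, and $Z_{j+1}$ is acceptable by cession.

It follows that $u_N\le D$. Since $N>T/m$, one of the $X_j$ satisfies (2.5). In the special case $X=s1_A$ the number $s/h$ is an integer, so no rounding takes place. $\square$

## 3 Hierarchies of law invariant risk measures

In this section $Q=P$. We first show that a single acceptable coin toss controls the loading of all small risks. The statement is a calibration theorem in the spirit of Rabin (2000), with stability in place of expected utility.

**Theorem 3.1 (Calibration)** *Let $\varrho$ be stable and law invariant. Suppose that it accepts the bet which loses $l>0$ or gains $g$, each with probability $\frac12$. Then*

$$\varrho(X)\le EX+24\,\frac{g-l}{l^2}\operatorname{Var}X\qquad\text{whenever }\|X-EX\|\le\frac l{24}.\tag{3.1}$$

**Proof:** We have $g\ge l$ because $\varrho\ge E$. Let $b=2^{-k}$ with $k\ge1$. By halving, the bet which loses $l$ and gains $g$ with probability $b$ each, and is zero otherwise, is acceptable. Every $Z$ with

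$$-g\le Z\le l,\qquad EZ_+=lb,\qquad EZ_-=gb\tag{3.2}$$

lies below this bet in convex order, since a convex function lies below its chords over $[-g,0]$ and $[0,l]$. So (3.2) implies that $Z$ is acceptable.

First let $0\le X\le l/12$ and $X\neq0$. Put $m=EX$ and $v=EX^2/m\le l/12$. Choose $b=2^{-k}$ with $3v\le lb<6v$, so that $b\le\frac14$. Take a set $B$ of probability $b$ and apply Proposition 2.5 with $T=l/2$. By (2.3), $V\le l/2$ and $EV\le lb$. Add to $V$ on $B^c$ the constant that makes the mean equal to $lb$. This constant is at most $lb/(1-b)\le l/3$. We obtain $W$ with

$$V\le W\le l,\qquad W=0\text{ on }B,\qquad EW=lb.$$

Put $D=(g-l)b$ and

$$Z^{(1)}=W-g1_B,\qquad Z^{(-1)}=l1_B-W-\frac D{1-b}1_{B^c}.$$

Both variables satisfy (3.2) and have mean $-D$, and $Z^{(\sigma)}$ satisfies (2.4) with sign $\sigma$. By (2.5) and monotonicity in convex order,

$$d(\pm X)\le\frac{2(g-l)bm}l\le12\,\frac{g-l}{l^2}EX^2.$$

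For general $X$ put $Y=X-EX$ and use $d(X)\le\frac12d(2Y_+)+\frac12d(-2Y_-)$. $\square$

For law invariant $\varrho_1,\dots,\varrho_n$ define

$$\kappa(w)=\max_i\ \sup\Big\{\frac{\varrho_i(X)-EX}{\operatorname{Var}X};\ 0<\operatorname{osc}X\le w\Big\}\in[0,\infty].$$

Condition (V) says that $\kappa(w)<\infty$ for some $w>0$. Let $\alpha_i$ be the penalty function of $\varrho_i$ from (2.1), and let $H^2(R,P)=E(\sqrt{dR/dP}-1)^2$.

**Theorem 3.2** *For law invariant convex risk measures $\varrho_1,\dots,\varrho_n$ the following are equivalent.*

1) *$\overline\varrho$ is not the worst case risk measure $X\mapsto\sup X$.*
2) *Condition* (V) *holds.*
3) *There are $\gamma,w>0$ with $\varrho_i\le\eta_{\gamma,w}$ for all $i$.*
4) *There is $c>0$ with $\alpha_i(R)\ge cH^2(R,P)$ for all $i$ and all probability measures $R\ll P$.*

*Moreover, let $\xi=\pm1$ with probability $\frac12$ each. Whether or not these conditions hold, for every $s>0$*

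$$\min\Big\{\frac s2,\ \frac{s^2}{192}\,\kappa\Big(\frac s{48}\Big)\Big\}\le\overline\varrho(s\xi)\le12\,s^2\kappa(2s).\tag{3.3}$$

**Proof:** By Lemma 2.2, $\overline\varrho$ is stable and law invariant.

1) ⇒ 2). Some risk with positive supremum is acceptable for $\overline\varrho$. By monotonicity, so is $\varepsilon1_A-g1_{A^c}$ for some $\varepsilon,g>0$ and $0<P(A)\le\frac12$. Halve this bet once. Then enlarge the set on which $g$ is gained to a set $B$ of probability $\frac12$, disjoint from the set on which $\varepsilon$ is lost. Conditioning on $1_B$ gives an acceptable coin toss with loss $l=\varepsilon P(A)$. Now apply Theorem 3.1 to $\overline\varrho\ge\varrho_i$.

2) ⇒ 3). This is Proposition 2.4 b), with $w$ sufficiently small.

3) ⇒ 1). Lemma 2.2 and Proposition 2.4 a) give $\overline\varrho\le\eta_{\gamma,w}$. For $0<2s\le w$ we have $\eta_{\gamma,w}(s\xi)=\gamma^{-1}\log\cosh\gamma s<s$.

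2) ⇒ 4). Let $r=dR/dP$, $Y=(r-1)/(r+1)$ and $\Delta=E\frac{(r-1)^2}{r+1}$. Then $|Y|\le1$, $E_RY-EY=\Delta$, $EY^2\le\Delta$ and $\Delta\ge H^2(R,P)$. Fix $w$ with $\kappa(w)<\infty$, and $t>0$ with $2t\le w$ and $t\kappa(w)\le\frac12$. Testing with $tY$ gives $\alpha_i(R)\ge t\Delta-t^2\kappa(w)\Delta\ge\frac t2H^2(R,P)$.

4) ⇒ 2). Let $y=\sqrt r-1$ and $\|X\|\le c/2$. Then

$$X(r-1)-cy^2=2Xy+(X-c)y^2\le2X^2/c.$$

By (2.1), $\varrho_i(X)\le EX+\frac2cEX^2$. Centering $X$ gives (V).

To prove (3.3), put $z=\overline\varrho(s\xi)\in[0,s]$. If $z\le s/2$, Theorem 3.1 with $l=s-z$ and $g=s+z$ gives $\kappa(s/48)\le192z/s^2$. This is the lower bound. For the upper bound let $C>\kappa(2s)$. If $12Cs\ge1$, then $z\le s\le12Cs^2$. Otherwise Proposition 2.4 b) applies with $\gamma=6C$ and $w=2s$, and $z\le\gamma^{-1}\log\cosh\gamma s\le3Cs^2$. $\square$

By (3.3), a hierarchy charges a simple coin toss according to the worst variance loading that any trader applies to any small risk.

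**Remark 3.3** a) A law invariant coherent risk measure satisfies (V) only if it is the mean, by homogeneity. The depth of the hierarchy is essential here. Suppose that all scenario densities of a coherent $\varrho$ lie in $[1/\beta,\beta]$, as is the case for expectiles. Then $\varrho(X)\le\beta EX_+-\beta^{-1}EX_-$, and this bound is additive over admissible allocations. So a one-level group of any size accepts the coin toss with $g=\beta^2l$. If $\varrho$ is law invariant and not the mean, some hierarchy nevertheless rejects it, and the same is true for any larger gain.

b) Second order behaviour in every direction does not imply (V). Take the penalty $(\sup_A|R(A)-P(A)|)^2$. The resulting risk measure satisfies $\varrho(X)\le EX+\frac14(\operatorname{osc}X)^2$. For $R=P(\cdot\mid A^c)$, however, $\alpha(R)\le P(A)^2$ while $H^2(R,P)\ge P(A)$. Hence $\overline\varrho$ is the worst case risk measure.

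For shortfall risk measures both the threshold and the fixed points are explicit.

**Proposition 3.4** *Let $\psi:\mathbb R\to\mathbb R$ be convex and strictly increasing with $\psi(0)=0$. Let all traders use $\varrho(X)=\inf\{c;\ E\psi(X-c)\le0\}$.*

a) *$\overline\varrho$ differs from the worst case risk measure if and only if $\psi(x)=ax+O(x^2)$ as $x\to0$, for some $a>0$.*

b) *$\varrho$ is stable if and only if it is the mean or an entropic risk measure.*

**Proof:** a) Applying (V) to $s\xi$ gives $\psi(s-Cs^2)+\psi(-s-Cs^2)\le0$ for small $s$. Hence $\psi(s)+\psi(-s)=O(s^2)$. If $a$ is a subgradient of $\psi$ at $0$, then $a>0$, and the two nonnegative numbers $\psi(\pm s)\mp as$ are $O(s^2)$.

Conversely, the expansion implies $\psi(x)\le a(e^{\gamma x}-1)/\gamma$ on $[-w,w]$ for suitable $\gamma,w$. Then $\varrho(X)\le e_\gamma(X)$ for $\operatorname{osc}X\le w$, and so $\varrho\le\eta_{\gamma,w}$.

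b) The mean is stable, and entropic risk measures are stable by Proposition 2.4. Conversely, let $\varrho$ be stable. It accepts a coin toss with $l>0$, so it satisfies (V) by Theorem 3.1. By the proof of a), $\psi'(0)$ exists, and we may assume $\psi'(0)=1$.

Fix points of differentiability $x<0<y$. For $t$ near $0$ define $p_t\in(0,1)$ by $p_t\psi(x)+(1-p_t)\psi(y)+\psi(-2t)=0$. The risk with values $x,y,-2t$ and probabilities $p_t/2,(1-p_t)/2,1/2$ is acceptable. Cede its part on the third event. The risk of that part is at least $-t$, so

$$0\ge p_t\psi(x-t)+(1-p_t)\psi(y-t)+\psi(-t)=t\big(1-p_0\psi'(x)-(1-p_0)\psi'(y)\big)+o(t).$$

As $t$ has either sign, the coefficient of $t$ vanishes. Together with $p_0\psi(x)+(1-p_0)\psi(y)=0$ this gives

$$\frac{\psi'(x)-1}{\psi(x)}=\frac{\psi'(y)-1}{\psi(y)}.$$

Hence $\psi'=1+\gamma\psi$ a.e. for a constant $\gamma\ge0$. So $\psi(x)=x$ or $\psi(x)=(e^{\gamma x}-1)/\gamma$. $\square$

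## 4 Hierarchies of general convex risk measures

Without law invariance there are further degenerate cases. Call $\varrho$ *surplus invariant* if $X_+$ is acceptable whenever $X$ is (see Koch-Medina, Munari, and Šikić (2017)). For such a risk measure no gain helps to make a loss acceptable. We say that the hierarchy *collapses* if $\overline\varrho$ is surplus invariant. If some $\varrho_i$ dominates the expectation under a measure equivalent to $P$, collapse means that $\overline\varrho$ is the worst case risk measure.

The reference measure is now no longer given, and the loading may depend on where in $\Omega$ a risk is located. The next two lemmas deal with these points.

**Lemma 4.1** *Let $\varrho$ be stable, with the Fatou property, and not surplus invariant. Then there are a probability measure $Q\ll P$ with $\varrho\ge E_Q$, numbers $g,\theta>0$ and sets $B_0,B_1,\dots$ such that*

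$$Q(B_k)=2^{-k}Q(B_0)>0,\qquad d(-g1_{B_k})\le(g-\theta)Q(B_k).\tag{4.1}$$

**Proof:** Fix an acceptable $X$ with $\varrho(X_+)=2l>0$, and let $F_k\downarrow\emptyset$. By the Fatou property, $\varepsilon_k=\max\{0,-\varrho(X1_{F_k})\}\to0$. By cession and monotonicity, $Y_k=X1_{F_k^c}-\varepsilon_k$ is acceptable. A second cession shows that $\varrho((Y_k)_+)-(Y_k)_-$ is acceptable. On $F_k$ this variable equals $\varrho((Y_k)_+)-\varepsilon_k$, which exceeds $l$ for large $k$, again by the Fatou property. Hence

$$l1_{F_k}-g1_{F_k^c}\quad\text{is acceptable for some }k\text{ and some }g>0.\tag{4.2}$$

If $G_1,\dots,G_N$ are disjoint subsets of this $F_k$, we can cede $l1_{G_1},\dots,l1_{G_N}$ in turn. The resulting position is acceptable and at least $\sum_j\varrho(l1_{G_j})-g$. So $\sum_j\varrho(l1_{G_j})\le g$.

This implies $\varrho(l1_{F_j})\to0$. Otherwise these numbers would all exceed some $\varepsilon>0$. The Fatou property would then yield $k\le j_1<j_2<\cdots$ with $\varrho(l1_{F_{j_r}\setminus F_{j_{r+1}}})>\varepsilon$ for all $r$, a contradiction.

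By the Hahn–Banach theorem there is a finitely additive probability $Q\ll P$ with $E_Q\le\varrho$. We have just shown that $Q(F_j)\to0$ whenever $F_j\downarrow\emptyset$. So $Q$ is countably additive.

Apply (4.2) to a sequence with $Q(F_k)>0$ for all $k$. We obtain an acceptable bet $l1_{A_0}-g1_{B_0}$ with $Q(A_0)>0$, and then $Q(B_0)>0$ as well. Repeated halving gives acceptable bets $l1_{A_k}-g1_{B_k}$. Stability yields $\varrho(-g1_{B_k})\le-lQ(A_k)$, which is (4.1) with $\theta=lQ(A_0)/Q(B_0)$. $\square$

**Lemma 4.2 (Relocation)** *Let $\varrho$ be stable and $\varrho\ge E_Q$. Let $\sigma\in\{-1,1\}$, $g>0$, $0<b=Q(B)<1$ and $d(-\sigma g1_B)\le D$. Suppose that $V\ge0$ vanishes on $B$ and*

$$E_QV+b\|V\|+D<gb.\tag{4.3}$$

*Then $d(\sigma V)\le D$. If $\sigma=1$, then $V-g1_B$ is also acceptable.*

**Proof:** Let $s=\|V\|$, and let $\varepsilon>0$ be the difference of the two sides of (4.3). For $0\le t\le s$ put

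$$Z_t=-g1_B-\min(t,s-V)1_{B^c}.$$

Then $E_QZ_t\le-t-(g-s)b+E_QV=-t-D-\varepsilon$.

Suppose that $d(\sigma Z_t)\le D$, as is the case for $t=0$. Then $\sigma\varrho(\sigma Z_t)\le E_QZ_t+D\le-t-\varepsilon$. For $t\le t'\le\min(t+\varepsilon,s)$, the variable $Z_{t'}$ differs from $Z_t$ only where $Z_t=-t$, and there it lies in $[-t-\varepsilon,-t]$. Lemma 2.3 c) gives $d(\sigma Z_{t'})\le D$.

After finitely many steps we reach $Z_s=V-(g-s)1_B-s$. For $\sigma=1$ we have $\varrho(Z_s)<-s$, so $V-g1_B$ is acceptable.

Now let $r$ be the least number in $[0,g-s]$ for which $U=V-r1_B$ satisfies $d(\sigma U)\le D$. If $r=0$ we are done. If $r>0$, minimality and Lemma 2.3 c) force

$$-r\ge\sigma\varrho(\sigma U)=E_QV-rb+\sigma d(\sigma U).$$

This is impossible for $\sigma=1$. For $\sigma=-1$ it gives $E_QV\le D$, and then $d(-V)\le E_QV\le D$. $\square$

**Theorem 4.3** *Let $\varrho$ be stable, with the Fatou property, and not surplus invariant. Then there are a probability measure $Q\ll P$ and $C,\delta>0$ such that*

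$$0\le\varrho(X)-E_QX\le C\,\|X\|\,E_Q|X|\qquad\text{for }\|X\|\le\delta.\tag{4.4}$$

*Moreover, $E_Q$ is the only linear functional below $\varrho$.*

**Proof:** Take $Q,g,\theta,B_k$ from Lemma 4.1. Put $s_0=\theta Q(B_0)/20$ and $C_0=32g/\theta^2$.

*Step 1.* We show that for $0<s\le s_0$ and $0<a\le\frac16$ there is a set $A$ with

$$a\le Q(A)\le2a,\qquad d(s1_A)\le C_0s^2Q(A).\tag{4.5}$$

Choose $B=B_k$ such that $b=Q(B)$ satisfies $4s\le\theta b<8s$. Then $b<\frac12$. Choose $q\in[a,2a]$ such that $(1-b)/q$ is an integer. Apply Proposition 2.5, with $T=\theta/4$, to $s$ times the indicator of a set of measure $q$. By (2.3),

$$E_QV\le\tfrac58\theta b,\qquad\|V\|\le7s<\tfrac38\theta.$$

So (4.3) holds with $D=(g-\theta)b$, and $Z=V-g1_B$ is acceptable. It satisfies (2.4) with $\sigma=1$, and $-E_QZ\le gb$. Now (2.5) gives a set $A$ of measure $q$ with $d(s1_A)\le4gbsq/\theta\le C_0s^2q$.

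*Step 2.* Let $X\ne0$ be so small that $s=600\|X\|$ satisfies $s\le s_0$ and $C_0s\le\frac1{64}$. Take any $a\in(0,\frac16]$ with $E_Q|X|\le6a\|X\|$. Let $A_1$ be the set from (4.5), and put $q=Q(A_1)\le\frac13$ and $D=C_0s^2q\le sq/64$. Choose $A_2,A_3$ of measure $q$ such that the three sets are disjoint.

Lemma 4.2 with $B=A_1$ gives $d(-\frac s41_{A_j})\le D$ for $j=2,3$. A second application, with $B=A_3$, gives $d(\frac s{16}1_{A_2})\le D$. By convexity there are thus, for each sign $\sigma$, two disjoint sets $B$ of measure $q$ with $d(-\sigma\frac s{16}1_B)\le D$.

Cutting each of $X_+$ and $X_-$ in two, we can therefore write $X=\frac14\sum_{j=1}^4\sigma_jV_j$, where $0\le V_j\le4|X|$ and $V_j$ vanishes on one of the sets belonging to the sign $\sigma_j$. We have

$$E_QV_j+q\|V_j\|+D\le28q\|X\|+\frac{sq}{64}<\frac{sq}{16}.$$

Lemma 4.2 gives $d(\sigma_jV_j)\le D$ for each $j$. Hence $d(X)\le D\le2\cdot600^2C_0\|X\|^2a$. Taking the infimum over $a$ proves (4.4).

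Finally, a linear functional below $\varrho$ is at most $E_QX+C\|X\|^2$ near $0$, so it equals $E_Q$. $\square$

For $p\ge2$ and a probability measure $Q\ll P$ consider the condition that, for some $C,\delta>0$,

$$\varrho_i(X)\le E_QX+C\,\|X\|_{L^p(Q)}^2\qquad\text{for }\|X\|\le\delta,\ 1\le i\le n.\tag{V$_p$}$$

By centering, (V$_2$) is condition (V) under $Q$.

**Theorem 4.4** *Let $\varrho_1,\dots,\varrho_n$ be convex risk measures with the Fatou property.*

a) *If* (V$_2$) *holds for some $Q$, then the hierarchy does not collapse.*

b) *If the hierarchy does not collapse, then each trader has exactly one scenario measure with penalty zero. This measure $Q$ is the same for all traders, and* (V$_p$) *holds for every $p>2$.*

**Proof:** a) Proposition 2.4 gives $\overline\varrho\le\eta_{\gamma,w}$ for some $\gamma$ and some finite $w$. Letting $t\downarrow0$ in $\varrho_i(X)\ge-\varrho_i(-tX)/t$ shows that $\varrho_i\ge E_Q$. For $Q(A)=\frac12$ the risk $X=w1_A-e_\gamma(w1_A)$ is acceptable for $\overline\varrho$, while $\overline\varrho(X_+)\ge E_QX_+>0$.

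b) Apply Theorem 4.3 to $\overline\varrho$, and let $d$ be its loading. Each $\varrho_i$ dominates some linear functional. That functional lies below $\overline\varrho$ and so equals $E_Q$. This proves the assertions on scenario measures.

We pass from (4.4) to (V$_p$) by the usual dyadic decomposition. Let $\|X\|\le\delta/8$ and $t=\|X\|_{L^p(Q)}$. The case $t=0$ is covered by (4.4), so let $t>0$. Write $X=\sum_{k=0}^NX_k$, where

$$X_0=X1_{\{|X|\le t\}},\qquad X_k=X1_{\{2^{k-1}t<|X|\le2^kt\}},$$

and $N\ge0$ is minimal with $2^Nt\ge\|X\|$. With $\beta=2^{1-p/2}<1$, Markov's inequality gives $\|X_k\|E_Q|X_k|\le2^{p-1}\beta^{2k}t^2$. The weights $\lambda_k=\frac12(1-\beta)\beta^k+2^kt/\delta$ have sum at most $1$, and $\|X_k/\lambda_k\|\le\delta$. By convexity and (4.4),

$$d(X)\le\sum_k\lambda_kd(X_k/\lambda_k)\le\frac{2^pC}{(1-\beta)^2}\,t^2.\qquad\square$$

**Corollary 4.5**

a) *For coherent risk measures with the Fatou property, the hierarchy collapses unless $\varrho_1=\dots=\varrho_n=E_Q$ for a single $Q$.*

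b) *Let $\varrho_i$ be law invariant under a probability measure $P_i$ equivalent to $P$. Then $\overline\varrho$ differs from the worst case risk measure if and only if $P_1=\dots=P_n$ and* (V) *holds under this measure.*

**Proof:** Part a) follows from (V$_p$) and homogeneity. In b) we have $\varrho_i\ge E_{P_i}$. If $\overline\varrho$ is not the worst case risk measure, Theorem 4.4 b) therefore gives $P_i=Q$ for all $i$. Theorem 3.2, applied under the common measure, yields both directions. $\square$

**Remark 4.6** a) In Burgert and Rüschendorf (2006) equilibrium in the optimistic problem is tied to the existence of one scenario measure shared by all traders. The iterated cautious problem needs much more. By Theorem 4.4 b), a second scenario with penalty zero anywhere in the market causes collapse.

b) The necessity proofs use only stability under splits into two parts. The supremum in (1.3) is still stable if only brackets with two entries are allowed. Hence Theorems 3.2 and 4.4 hold unchanged for binary hierarchies.

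c) We leave open whether (V$_2$) is necessary in Theorem 4.4 when no form of law invariance is assumed.
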